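\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A Spectral Criterion for Inertial Manifolds in Systems\\
with Linear Delayed Feedback and Arbitrary Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems $\dot x(t)=f(t,x(t))+Bx(t-\tau)$ in $\R^n$, where $B$ is a constant real matrix and $f$ is $C^2$ with bounds uniform in time. Suppose that $B$ is diagonalizable over $\R$ and that its nonzero eigenvalues, counted with multiplicity, have distinct absolute values. We prove that, after a truncation outside any prescribed ball, the system has a $C^1$ inertial manifold with exponential tracking. The delay and the Lipschitz constant of $f$ are arbitrary, and no frequency inequality or monotonicity is assumed. This covers dissipative systems under Pyragas control with a rank-one gain of nonzero trace. The condition on $B$ is exact: for every other matrix and every delay there is a smooth dissipative nonautonomous system in which two bounded complete solutions approach each other faster than any exponential without merging. If $B$ has a nonreal eigenvalue, the existence theorem also fails for an autonomous system. The main tool is a nonstationary substitute for the frequency inequality, obtained by averaging and a complex change of variables.
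\end{abstract}

\tableofcontents

\section{Introduction}

We first fix the setting and state the results; earlier work is reviewed afterwards. Let $\tau>0$ and let $B$ be a real $(n\times n)$-matrix. We consider the equation
\begin{equation}\label{main}
\dot x(t)=f(t,x(t))+Bx(t-\tau)
\end{equation}
in the phase space $\E=C([-\tau,0];\R^n)$. We write $x_t(\theta)=x(t+\theta)$ for history segments and $|\cdot|$ for Euclidean norms and the associated matrix norms. A solution is \emph{complete} if it is defined on $\R$. For the nonlinearity we need only the following.
\begin{description}
\item[(F)] The map $f\colon\R\times\R^n\to\R^n$ is $C^2$. For each ball $\mathcal B\subset\R^n$, it is bounded on $\R\times\mathcal B$ together with its derivatives of orders one and two.
\end{description}
We call \eqref{main} \emph{dissipative} if its solutions exist for all future times and some ball in $\E$ absorbs every bounded set, uniformly in the initial time.

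The linear equation $\dot x(t)=Bx(t-\tau)$ has the characteristic equation
\begin{equation}\label{char}
\det(pI-e^{-p\tau}B)=0.
\end{equation}
If no root lies on the line $\re p=-\nu$, there is an invariant splitting $\E=\E^u(\nu)\oplus\E^s(\nu)$. Here $\E^u(\nu)$ is the finite-dimensional sum of the generalized eigenspaces with $\re p>-\nu$, and the growth bound of the linear semigroup on $\E^s(\nu)$ is less than $-\nu$ (see Chapter~7 in \cite{HVL}). Our structural assumption involves neither $f$ nor $\tau$.
\begin{description}
\item[(SEP)] The matrix $B$ is diagonalizable over $\R$, and its nonzero eigenvalues, listed with multiplicity, have pairwise distinct absolute values.
\end{description}

\begin{example}[Delayed feedback control]
K.~Pyragas \cite{Pyragas} proposed to control a chaotic system $\dot x=g(x)$ by adding the term $B(x(t-\tau)-x(t))$. With one input and one output we have $B=bc^\top$ for nonzero $b,c\in\R^n$. Then (SEP) says that $c^\top b\ne0$.
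\end{example}

\begin{example}[Delay-coupled networks]
For oscillators coupled linearly through one delayed coordinate we have $B=W\otimes H$, where $W$ is the matrix of weights and $H$ is a projector of rank one. Thus (SEP) holds for an open and dense set of symmetric matrices $W$.
\end{example}

Our main result is the following.

\begin{theorem}\label{thIM}
Let {\rm(F)} and {\rm(SEP)} hold, and let $\tau,r,\nu_*$ be any positive numbers. Then there exist
\begin{itemize}
\item numbers $\nu_2>\nu_1>\nu_*$ such that \eqref{char} has no roots with $-\nu_2\le\re p\le-\nu_1$;
\item a bounded $C^1$ map $F\colon\R\times\E\to\R^n$, with $D_\phi F$ bounded, such that $F(t,\phi)=f(t,\phi(0))$ for $\|\phi\|_\E\le r$;
\item $C^1$ maps $\Phi_t\colon\E^u(\nu_1)\to\E^s(\nu_1)$, globally Lipschitz uniformly in $t\in\R$,
\end{itemize}
such that the graphs $\mathfrak A(t)$ of $\Phi_t$ and the truncated equation
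\begin{equation}\label{trunc}
\dot x(t)=F(t,x_t)+Bx(t-\tau)
\end{equation}
have the following properties for some constant $C$ and all $t_0\in\R$.
\begin{enumerate}
\item[1)] Through each point of $\mathfrak A(t_0)$ there passes at time $t_0$ exactly one complete solution with $x_t\in\mathfrak A(t)$ for all $t$. Every complete solution bounded in the past is of this kind, and any two solutions of this kind satisfy
\begin{equation}\label{back}
\|x_t-y_t\|_\E\le Ce^{\nu_1(t_0-t)}\|x_{t_0}-y_{t_0}\|_\E\quad\text{for }t\le t_0.
\end{equation}
\item[2)] For every solution $x$ starting at time $t_0$ there is a solution $x^*$ as in item 1) such that
\begin{equation}\label{track}
\|x_t-x^*_t\|_\E\le Ce^{-\nu_2(t-t_0)}\operatorname{dist}(x_{t_0},\mathfrak A(t_0))\quad\text{for }t\ge t_0.
\end{equation}
\item[3)] If $f$ is independent of $t$, or periodic in $t$, then so are $F$ and $\Phi_t$.
\end{enumerate}
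\end{theorem}

For a dissipative equation one takes $r$ greater than the radius of an absorbing ball centered at zero. Then all bounded complete solutions of \eqref{main} lie on $\mathfrak A(t)$, and every solution of \eqref{main} eventually solves \eqref{trunc} and is tracked from the manifold. Projection onto $\E^u(\nu_1)$ turns the dynamics on the manifold into an ordinary differential equation whose right-hand side is $C^1$ and Lipschitz in the state.

The proof rests on an estimate for the linear equations
\begin{equation}\label{lin}
\dot v(t)=A(t)v(t)+Bv(t-\tau)
\end{equation}
with real coefficients.

\begin{theorem}\label{thEst}
Let {\rm(SEP)} hold and let $\tau,\Lambda>0$. Then there are $K\ge1$, $\varepsilon>0$ and an open unbounded set $\mathcal N\subset(0,\infty)$ with the following property. If $\nu\in\mathcal N$ and a real matrix function $A$ satisfies
\begin{equation}\label{class}
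|A(t)|\le\Lambda\quad\text{and}\quad \operatorname{Var}_{[t,t+\tau]}A\le\varepsilon e^{\nu\tau}\quad\text{for all }t\in\R,
\end{equation}
then every $v$ with $e^{\nu t}v\in W^{1,2}(\R;\R^n)$ satisfies
\begin{equation}\label{est}
\|e^{\nu t}v\|_{L_2(\R)}\le K\big\|e^{\nu t}\big(\dot v-Av-Bv(\cdot-\tau)\big)\big\|_{L_2(\R)}.
\end{equation}
\end{theorem}

Recall that a solution $v$ is \emph{small} if $e^{\nu t}v(t)\to0$ as $t\to+\infty$ for every $\nu$. The next theorem shows that (SEP) cannot be weakened.

\begin{theorem}\label{thNo}
Let $\tau>0$ and suppose that {\rm(SEP)} fails.
\begin{enumerate}
\item[1)] There is a smooth $A$, bounded with all its derivatives, such that \eqref{lin} has a bounded complete small solution with $v_t\ne0$ for all $t$. Consequently, for some smooth time-dependent $f$ satisfying {\rm(F)}, equation \eqref{main} is dissipative and has two bounded complete solutions that approach each other faster than any exponential and never merge.
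\item[2)] If $B$ has a nonreal eigenvalue, or a nonzero eigenvalue with two independent eigenvectors, then there is a smooth autonomous dissipative equation \eqref{main} for which the conclusion of Theorem~\ref{thIM} is false for all large $r$.
\end{enumerate}
\end{theorem}

Distinct solutions of a uniformly Lipschitz ordinary differential equation approach each other at most exponentially. Hence item 1) excludes every uniformly bi-Lipschitz reduction of the bounded complete solutions to such an equation. Together the theorems give a criterion.

\begin{corollary}\label{crit}
For a real matrix $B$ and any $\tau>0$ the following are equivalent:
\begin{enumerate}
\item[1)] $B$ satisfies {\rm(SEP)};
\item[2)] the conclusion of Theorem~\ref{thIM} holds for all $r,\nu_*$ and all dissipative equations \eqref{main}, autonomous or not, that satisfy {\rm(F)};
\item[3)] for every bounded Lipschitz $A$, each small solution of \eqref{lin} starting at time $0$ vanishes on $[\tau,\infty)$.
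\end{enumerate}
\end{corollary}

It also matters that $B$ is constant. Proposition~\ref{gain} shows that small solutions which never die out can occur when $\operatorname{diag}(1,0)$ is multiplied by a time-dependent gain uniformly close to $1$.

Inertial manifolds for equations with small delays go back to Yu.A.~Ryabov \cite{Ryabov}, R.D.~Driver \cite{Driver} and C.~Chicone \cite{Chicone}. The neutral case was treated by S.~Chen and J.~Shen \cite{ChenShen}. Our starting point is the work of M.M.~Anikushin \cite{A1,A2}, where the manifolds are derived from frequency inequalities, in particular from that of R.A.~Smith \cite{Smith}, and their dimension is no longer tied to $n$. Recently G.~Buza and G.~Haller \cite{BH} gave a condition in terms of a spectral gap. All these results cover nonlinear delayed terms, but they restrict the Lipschitz constant. For \eqref{main} this restriction does not disappear as the dimension grows (see Remark~\ref{smith}). The discrete Lyapunov function of J.~Mallet-Paret and G.R.~Sell \cite{MS96} works for all delays, but it requires a monotone cyclic structure, which forces Poincar\'e--Bendixson dynamics. We do not know of an earlier existence theorem in which the delay and the vector field $f$ are both arbitrary.

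The closing section of \cite{A1} points to changes of variables as the most effective way past the frequency inequality and notes that they are hard to use for delay equations. It also asks how spatial averaging relates to nonstationary frequency conditions; for parabolic problems this was taken up in \cite{A3}. Theorem~\ref{thEst} supplies both a change of variables and an averaging principle for \eqref{main}. Each nonzero eigenvalue $b$ of $B$ produces two resonant frequency bands, near $\pm|b|e^{\nu\tau}$. Under (SEP) the bands are far apart, so their interaction averages out. Inside one band the equation resembles a scalar Cauchy--Riemann equation with a potential, and the potential can be removed by a complex multiplier.

Several ideas come from other settings. The multiplier is an analog of the similarity principle for generalized analytic functions \cite{Vekua}. Smoothing the coefficient before changing variables follows A.~Kostianko and S.~Zelik \cite{KZ}, and the reduction to resonant bands follows the spatial averaging of \cite{MS88}. Weighted $L_2$-spaces are used as in \cite{Smith} and by M.~Miklav\v{c}i\v{c} \cite{Mik}. For parabolic equations, superexponential convergence serves as an obstruction in \cite{EKZ,KZ}, and eigenvalue counts at two equilibria do so in \cite{MSS,EKZ}. Item 3) of Corollary~\ref{crit} is a nonautonomous counterpart of the theorem of D.~Henry \cite{Henry}; see \cite{CVL} for earlier results on small solutions with time-dependent coefficients.

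Section~\ref{secEst} contains the proof of Theorem~\ref{thEst}, and Section~\ref{secIM} deduces Theorem~\ref{thIM} from it. In Section~\ref{secNo} we build the counterexamples and prove Theorem~\ref{thNo} and Corollary~\ref{crit}. Section~\ref{secApp} treats Pyragas control, and Section~\ref{secDis} lists what remains open. In Sections~\ref{secEst}--\ref{secNo} time is rescaled so that $\tau=1$.

\section{A nonstationary frequency estimate}\label{secEst}

A real change of basis affects only constants, so let $B=\operatorname{diag}(b_1,\ldots,b_n)$. In this section functions are complex-valued unless stated otherwise, and $\|\cdot\|$ is the norm in $L_2(\R)$ or the corresponding operator norm. Constants depending only on $B$, $\Lambda$ and the integer $M$ introduced below are denoted by $C_M$. The symbol $o(1)$ refers to $\nu\to\infty$ with $B,\Lambda,M$ fixed, uniformly in all other data.

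\subsection{The stationary operator}

The substitution $u=e^{\nu t}v$ turns $\dot v-Bv(\cdot-1)$ into $Tu$, where $T=\operatorname{diag}(T_{b_1},\ldots,T_{b_n})$ and
\[
T_bu=\dot u-\nu u-be^\nu u(\cdot-1).
\]
The operator $T_b$ is the Fourier multiplier with symbol $d_b(\omega)=i\omega-\nu-be^{\nu-i\omega}$. Call $\nu>0$ \emph{admissible} if $|\cos(b_je^\nu)|>1/2$ for all $j$. Admissible numbers form an open set, which is unbounded by Dirichlet's theorem on simultaneous approximation.

\begin{lemma}\label{symbol}
Let $b\neq0$ be an eigenvalue of $B$ and $R=|b|e^\nu$. For all large admissible $\nu$,
\[
|d_b(\omega)|\ge\tfrac1{10}\big(1+\big||\omega|-R\big|\big)\quad\text{for all }\omega\in\R.
\]
\end{lemma}
\begin{proof}
By symmetry let $\omega\ge0$. If $|\omega-R|\le1/4$, then $|\cos\omega|\ge1/4$ and $|\re d_b(\omega)|\ge R/4-\nu\ge1$. Otherwise
\[
|d_b(\omega)|\ge\big|\sqrt{\omega^2+\nu^2}-R\big|\ge|\omega-R|-\min\{\nu,\nu^2/(2\omega)\}\ge\tfrac12|\omega-R|.
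\]
In the last step we use $\nu\le R/4$ when $\omega\le R/2$ and $\nu^2/R\le1/8$ when $\omega\ge R/2$. Both bounds imply the claim.
\end{proof}

For such $\nu$ the operator $T_b\colon W^{1,2}\to L_2$ has an inverse $G_b$ with $\|G_b\|\le10$. Let $P_\pm$ be the projectors onto positive and negative frequencies. If $u=G_b\varphi$ or $u=G_b^*\varphi$, the lemma gives
\begin{equation}\label{bands}
P_\pm u=e^{\pm iRt}w_\pm,\qquad\|w_\pm\|_{W^{1,2}}\le10\|\varphi\|.
\end{equation}
The operator $T_0$ is also invertible, and $\|G_0\|\le1/\nu$.

\begin{remark}\label{smith}
If $|b|\ge1/e$, then $R\ge\nu$ for every $\nu>0$. Put $\Omega=\sqrt{R^2-\nu^2}$. There is $\omega$ with $|\omega-\Omega|\le\pi$ and $be^{\nu-i\omega}=-\nu+i\Omega$, so that $|d_b(\omega)|\le\pi$. For the linear part $Bx(t-1)$ and a nonlinearity with Lipschitz constant $\Lambda$, Smith's inequality reads $\|T^{-1}\|<1/\Lambda$. In the original time scale it therefore fails for every $\nu>0$ once $|b|\tau\ge1/e$ and $\Lambda\tau\ge\pi$.
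\end{remark}

\subsection{A change of variables for scalar equations}

For an integer $M\ge1$ put $c_m=1-|m|/M$ and
\[
k_M(s)=\max\{1-|s|,0\}\sum_{|m|<M}c_me^{2\pi ims}.
\]
The sum is the $1$-periodic Fej\'er kernel. Hence $k_M\ge0$ and $\int k_M=1$. Fej\'er's theorem, applied to $s(1-s)$ on $[0,1]$, gives $\delta_M:=\int|s|k_M(s)\,ds\to0$ as $M\to\infty$. For a bounded function $a$ we put
\[
a_M=k_M*a,\qquad[a]=\sup_{|t-s|\le1}\Big|\int_s^ta\Big|.
\]
If $|a|\le\Lambda$, then $[a-a(\cdot-s)]\le2\Lambda|s|$, and therefore
\begin{equation}\label{aM}
|a_M|\le\Lambda,\qquad|\dot a_M|\le C_M,\qquad[a-a_M]\le2\Lambda\delta_M.
\end{equation}
We also write $\nabla g(t)=g(t)-g(t-1)$. The point of the next lemma is that the bound for $\re g$ does not depend on $M$.

\begin{lemma}\label{phase}
Let $a$ be real and measurable, $|a|\le\Lambda$ and $R\ge1$. There is $g\in C^1(\R;\mathbb C)$ with
\[
|\re g|\le\Lambda/2,\qquad|\nabla g|\le C_M/R,\qquad|\dot g+iR\nabla g-a_M|\le C_M/R.
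\]
\end{lemma}
\begin{proof}
Let $\alpha_m(t)=\int_t^{t+1}a(s)e^{-2\pi ims}ds$. By Bessel's inequality, $\sum_m|\alpha_m(t)|^2\le\Lambda^2$ for every $t$. The equations
\begin{equation}\label{ode}
iR\dot\gamma_m+2\pi im\gamma_m=\alpha_m
\end{equation}
have the solutions
\[
\gamma_0(t)=-\frac iR\int_0^t\alpha_0,\qquad
\gamma_{\pm m}(t)=\mp i\int_0^\infty e^{-2\pi ms}\alpha_{\pm m}(t\mp Rs)\,ds\quad(m\ge1).
\]
Put $g(t)=\sum_{|m|<M}c_m\gamma_m(t)e^{2\pi imt}$. Since $a$ is real, $\gamma_0$ is purely imaginary. The Cauchy--Schwarz inequality in $m$ gives
\[
|\re g|\le\sum_{m\ne0}|\gamma_m|\le2\Lambda\int_0^\infty(e^{4\pi s}-1)^{-1/2}ds=\Lambda/2.
\]
Since $2\pi|m\gamma_m|\le\Lambda$, we have $|\dot\gamma_m|\le2\Lambda/R$. This bounds $\nabla g=\sum c_me^{2\pi imt}\nabla\gamma_m$. Integrating \eqref{ode} over $[t-1,t]$ and using the same bound, we find that, up to an error of at most $C_M/R$,
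\[
\dot g+iR\nabla g=\sum_{|m|<M}c_me^{2\pi imt}\big(\dot\gamma_m+2\pi im\gamma_m+iR\nabla\gamma_m\big)
\]
equals $\sum c_me^{2\pi imt}\int_{t-1}^t\alpha_m$. By Fubini's theorem the last sum is $a_M(t)$.
\end{proof}

\begin{lemma}\label{scalar}
Fix $\Lambda$ and $M$, and let $b$ be an eigenvalue of $B$. For all large admissible $\nu$ and all real measurable $a$ with $|a|\le\Lambda$, the operator $T_b-a_M\colon W^{1,2}\to L_2$ is invertible and $\|(T_b-a_M)^{-1}\|\le K_0:=40e^\Lambda$.
\end{lemma}
\begin{proof}
For $b=0$ this follows from $\|G_0\|\le1/\nu$. Let $b\ne0$, $u\in W^{1,2}$ and $\varphi=T_bu-a_Mu$. Choose $\omega_0$ with $|\omega_0-R|\le\pi$ and $be^{\nu-i\omega_0}=iR$. Then $L=e^{-i\omega_0t}T_be^{i\omega_0t}$ has the form
\[
Lw=\dot w+\big(i(\omega_0-R)-\nu\big)w+iR\nabla w.
\]
Put $w=e^{-i\omega_0t}P_+u$. We have $\|Lw\|\le\|T_bu\|$, and \eqref{bands} gives $\|w\|_{W^{1,2}}\le C_M\|T_bu\|$. Since $\nu/R\to0$, the formula for $L$ shows that
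\begin{equation}\label{nablaw}
\|\nabla w\|\le o(1)\|T_bu\|.
\end{equation}
By \eqref{bands} and \eqref{aM}, the functions $e^{\mp iRt}a_MP_\pm u$ are bounded in $W^{1,2}$ by $C_M\|T_bu\|$. Hence $\|P_\mp(a_MP_\pm u)\|\le C_MR^{-1}\|T_bu\|$. Applying $P_+$ to the definition of $\varphi$, we obtain
\begin{equation}\label{Lw}
\|Lw-a_Mw\|\le\|\varphi\|+o(1)\|T_bu\|.
\end{equation}

Take $g$ from Lemma~\ref{phase} and put $q=iR(e^{\nabla g}-1)$. Then $|q|\le C_M$ and $|\dot g+q-a_M|\le C_M/R$. Since $\re g$ and $\dot g$ are bounded, $e^{-g}w\in W^{1,2}$. A direct computation gives
\[
e^gL(e^{-g}w)=Lw-(\dot g+q)w+q\nabla w.
\]
From \eqref{nablaw}, \eqref{Lw}, $\|L^{-1}\|\le10$ and $|\re g|\le\Lambda/2$ we conclude that
\[
\|P_+u\|=\|w\|\le10e^\Lambda\|\varphi\|+o(1)\|T_bu\|.
\]
The same estimate for $\bar u$ bounds $P_-u$. Since $\|T_bu\|\le\|\varphi\|+\Lambda\|u\|$, we get $\|u\|\le K_0\|\varphi\|$ and $\|T_bu\|\le(1+\Lambda K_0)\|\varphi\|$ for large $\nu$. These estimates also hold for $\lambda a$ with $0\le\lambda\le1$, so the method of continuity gives invertibility.
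\end{proof}

\subsection{Proof of Theorem~\ref{thEst}}

Let $A=(a_{jk})$ satisfy \eqref{class}. Put $A'=\operatorname{diag}((a_{jj})_M)$, $E=A-A'$ and $G=T^{-1}$. We claim that for admissible $\nu$
\begin{equation}\label{GEG}
\|GEG\|\le C(\delta_M+\varepsilon)+o(1),
\end{equation}
where $C$ depends only on $B$ and $\Lambda$.

Consider an entry $G_{b_j}E_{jk}G_{b_k}$. If $b_jb_k=0$, its norm is $o(1)$. Otherwise, by \eqref{bands}, the inner product $(E_{jk}G_{b_k}\varphi,G_{b_j}^*\psi)$ is a sum of four integrals
\[
\int_\R E_{jk}\,e^{i\omega t}\,w\,\overline{w'}\,dt,\qquad\omega=(\pm|b_k|\pm|b_j|)e^\nu,
\]
with $\|w\|_{W^{1,2}}\le10\|\varphi\|$ and $\|w'\|_{W^{1,2}}\le10\|\psi\|$. For bounded $m$ and $q=w\overline{w'}$, integration by parts on unit intervals gives
\[
\Big|\int_\R mq\Big|\le[m]\big(\|q\|_{L_1}+2\|\dot q\|_{L_1}\big)\le3[m]\,\|w\|_{W^{1,2}}\|w'\|_{W^{1,2}}.
\]
By (SEP), $\omega=0$ is possible only for $j=k$, and $[E_{jj}]\le2\Lambda\delta_M$ by \eqref{aM}. If $\omega\ne0$, then $|\omega|\ge\beta e^\nu$ with $\beta=\beta(B)>0$, and integration by parts yields
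\[
[E_{jk}e^{i\omega t}]\le\frac{4\Lambda+C_M+\varepsilon e^\nu}{\beta e^\nu}=\frac\varepsilon\beta+o(1).
\]
This proves \eqref{GEG}.

By Lemma~\ref{scalar}, $S=(T-A')^{-1}$ satisfies $\|S\|\le K_0$. Since $S=(I+SA')G=G(I+A'S)$,
\[
\|(SE)^2\|\le2\Lambda(1+\Lambda K_0)^2\|GEG\|.
\]
The constant $K_0$ does not depend on $M$. We may thus choose $M$ and $\varepsilon$, and then a threshold for $\nu$, so that the right-hand side is at most $1/2$ and both Lemmas~\ref{symbol} and~\ref{scalar} apply. Let $\mathcal N$ consist of the admissible $\nu$ beyond this threshold. If $\varphi=Tu-Au$, then
\[
u=S\varphi+SEu=S\varphi+SES\varphi+(SE)^2u.
\]
Hence $\|u\|\le K\|\varphi\|$ with $K=2K_0(1+2\Lambda K_0)$, which is \eqref{est}.\qed

\section{Construction of inertial manifolds}\label{secIM}

Let $L_{2,\nu}$ and $W_\nu$ be the spaces of functions $v\colon\R\to\R^n$ with $e^{\nu t}v\in L_2$ and $e^{\nu t}v\in W^{1,2}$ respectively. The norm in $L_{2,\nu}$ is denoted by $\|\cdot\|_\nu$. The Sobolev embedding gives
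\begin{equation}\label{sob}
\|v_t\|_\E\le C(\nu)e^{-\nu t}\|v\|_{W_\nu}\quad\text{for all }t\in\R.
\end{equation}
Put $\D v=\dot v-Bv(\cdot-1)$. By Lemma~\ref{symbol}, for $\nu\in\mathcal N$ the operator $\D\colon W_\nu\to L_{2,\nu}$ is an isomorphism and \eqref{char} has no roots with $\re p=-\nu$.

\subsection{Truncation}

Fix a smooth $\chi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $f_0(t,x)=\chi(|x|^2/r^2)f(t,x)$, and let $\Lambda>0$ bound both $|f_0|$ and $|D_xf_0|$. Take $K,\varepsilon,\mathcal N$ from Theorem~\ref{thEst} for this $\Lambda$. For $\rho\ge r$ define
\[
F(t,\phi)=\chi\big(\rho^{-2}\|\phi\|^2_{L_2(-1,0)}\big)f_0(t,\phi(0)).
\]
This map has the properties listed in Theorem~\ref{thIM}. Its first factor switches the nonlinearity off on rapidly oscillating solutions, at the price of a delayed nonlinear term. We shall see that both effects are under control when $e^\nu/\sqrt\nu\ll\rho\ll e^\nu$.

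For a fixed $t_0\in\R\cup\{+\infty\}$ and continuous $x\colon\R\to\R^n$, put $\F(x)(t)=\mathbf1_{t<t_0}F(t,x_t)$. The pointwise derivative of $\F$ is $\F'(x)v=\mathbf1_{t<t_0}(A_xv+\mathcal E_xv)$, where $q(t)=\rho^{-2}\int_{t-1}^t|x|^2$ and
\[
A_x(t)=\chi(q(t))D_xf_0(t,x(t)),\qquad
(\mathcal E_xv)(t)=2\rho^{-2}\chi'(q(t))\,(x_t,v_t)_{L_2}\,f_0(t,x(t)).
\]
Thus $\F(x)-\F(y)=\mathcal Q_{x,y}(x-y)$ with $\mathcal Q_{x,y}=\int_0^1\F'(sx+(1-s)y)\,ds$. We call $x$ \emph{tame} if it is locally absolutely continuous and $|\D x|\le\Lambda$ almost everywhere. Tame functions form a convex set.

\begin{lemma}\label{cut}
There are $\rho\ge r$ and an interval $[\nu_1,\nu_2]\subset\mathcal N$ with $\nu_2>\nu_1>\nu_*$ such that the following holds for all $\nu\in[\nu_1,\nu_2]$ and all $t_0$. For every continuous $x$, the norm of $\F'(x)$ in $L_{2,\nu}$ is at most $\Lambda+1$. For all tame $x,y$ and all $\lambda\in[0,1]$,
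\begin{equation}\label{apriori}
\|v\|_\nu\le2K\|\D v-\lambda\mathcal Q_{x,y}v\|_\nu\quad\text{for }v\in W_\nu.
\end{equation}
\end{lemma}
\begin{proof}
In this proof $C_0$ depends only on $f_0$, $B$ and $\chi$. On the support of $\chi'(q)$ we have $\|x_t\|_{L_2}\le\sqrt2\rho$, so $|(\mathcal E_xv)(t)|\le C_0\rho^{-1}\|v_t\|_{L_2}$. By Fubini's theorem,
\[
\int_\R e^{2\nu t}\|v_t\|^2_{L_2}\,dt=\frac{e^{2\nu}-1}{2\nu}\|v\|_\nu^2.
\]
Hence the norm of $\mathcal E_x$ in $L_{2,\nu}$ is at most $C_0e^\nu/(\rho\sqrt\nu)$.

Let $x$ be tame. Take a closed unit interval, and let $\mathcal J$ be its subset where $q\le2$. In this interval $\dot A_x=0$ outside $\mathcal J$, and $|\dot A_x|\le C_0(1+|\dot q|+|\dot x|)$ on $\mathcal J$. If $\mathcal J$ is nonempty, put $t_1=\min\mathcal J$ and $t_2=\max\mathcal J$. Then
\[
\int_{\mathcal J}|x(t)|^2dt\le\rho^2q(t_2)\le2\rho^2,\qquad
\int_{\mathcal J}|x(t-1)|^2dt\le\rho^2q(t_1)\le2\rho^2.
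\]
It follows that $\int_{\mathcal J}|\dot q|\le4$ and $\int_{\mathcal J}|\dot x|\le\Lambda+\sqrt2|B|\rho$. So the variation of $\mathbf1_{t<t_0}A_x$ on any unit interval is at most $C_0(1+\rho)$.

Take a large $\nu_1\in\mathcal N$ and put $\rho=e^{\nu_1}\nu_1^{-1/4}$. The inequalities
\[
C_0(1+\rho)<\varepsilon e^\nu,\qquad\frac{C_0e^\nu}{\rho\sqrt\nu}<\frac1{2K}
\]
hold at $\nu=\nu_1$, and hence on some interval $[\nu_1,\nu_2]\subset\mathcal N$. This gives the bound for $\F'(x)$. Moreover, $\lambda\mathcal Q_{x,y}$ is the sum of a multiplication operator satisfying \eqref{class} and an operator of norm at most $1/(2K)$. Theorem~\ref{thEst} now yields \eqref{apriori}.
\end{proof}

From now on $\rho,\nu_1,\nu_2$ are fixed and $\nu\in[\nu_1,\nu_2]$. Constants may depend on these numbers, but they are unaffected by $t_0$ and by time translations of $f$.

\subsection{Correction of approximate solutions}

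The Lyapunov--Perron operator $\D^{-1}\F$ need not be a contraction. We use continuation instead, arranged so that only tame functions are compared.

\begin{lemma}\label{shadow}
Let $y$ be locally absolutely continuous, with defect $\delta=\D y-\F(y)\in L_{2,\nu}$. Then there is exactly one $x\in y+W_\nu$ with $\D x=\F(x)$, and $\|x-y\|_{W_\nu}\le C\|\delta\|_\nu$.
\end{lemma}
\begin{proof}
The set $\mathcal C=\{\xi\in\D y+L_{2,\nu}:|\xi|\le\Lambda\text{ a.e.}\}$ is convex and complete in the metric $\|\xi-\xi'\|_\nu$, and it contains $\xi_0=\F(y)$. For $\xi\in\mathcal C$ the function $x^\xi=y+\D^{-1}(\xi-\D y)$ is tame, and $\mathcal P(\xi):=\F(x^\xi)$ lies in $\mathcal C$. The required solutions correspond to the fixed points of $\mathcal P$.

Apply \eqref{apriori} to $v=x^\xi-x^{\xi'}$. It shows that $\mathcal P$ has Lipschitz constant $\ell=2K(\Lambda+1)$ and that
\begin{equation}\label{inj}
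\|\xi-\xi'\|_\nu\le(1+\ell)\big\|(\xi-\lambda\mathcal P(\xi))-(\xi'-\lambda\mathcal P(\xi'))\big\|_\nu
\end{equation}
for $\xi,\xi'\in\mathcal C$ and $\lambda\in[0,1]$. Call $\lambda$ good if for each $\eta\in\mathcal C$ the equation $\xi=\lambda\mathcal P(\xi)+(1-\lambda)\eta$ has a solution in $\mathcal C$. Such a solution is unique by \eqref{inj}, and $0$ is good.

Let $\lambda$ be good, and let $\lambda<\lambda'\le1$ satisfy $(\lambda'-\lambda)\ell(1+\ell)\le1/2$. By convexity, for $\xi',\eta\in\mathcal C$ we can solve
\[
\xi=\lambda\mathcal P(\xi)+(\lambda'-\lambda)\mathcal P(\xi')+(1-\lambda')\eta
\]
in $\mathcal C$. The map $\xi'\mapsto\xi$ is a contraction by \eqref{inj}, so $\lambda'$ is good. After finitely many steps we reach $\lambda=1$ and obtain the unique fixed point $\xi$. By \eqref{inj},
\[
\|\xi-\xi_0\|_\nu\le(1+\ell)\|\F(y)-\F(y-\D^{-1}\delta)\|_\nu\le C\|\delta\|_\nu.
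\]
Since $x^\xi-y=\D^{-1}(\xi-\xi_0-\delta)$, the estimate follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thIM}}

The spaces $\E^u=\E^u(\nu)$ and $\E^s=\E^s(\nu)$ are the same for all $\nu\in[\nu_1,\nu_2]$. Following Smith, call a solution of \eqref{trunc} \emph{amenable} if it is defined for all past times and $e^{\nu t}x(t)$ is square integrable near $-\infty$. It extends uniquely to a complete solution. Let $\mathfrak A(t)$ be the set of segments $x_t$ of amenable solutions. Complete solutions bounded in the past are amenable, and item 3) follows from the definition. By translation it suffices to work at time $0$.

\emph{The graph.} Use $\F$ with $t_0=0$. For $\zeta\in\E^u$ let $y^\zeta$ be the complete solution of $\D y=0$ that lies in $\E^u$ and has $y_0^\zeta=\zeta$. Its defect is bounded and vanishes for $t>0$, so it belongs to $L_{2,\nu}$. Lemma~\ref{shadow} gives a unique $x^\zeta\in y^\zeta+W_\nu$ with $\D x^\zeta=\F(x^\zeta)$. On $(-\infty,0]$ this is an amenable solution. The difference $x^\zeta-y^\zeta$ solves the homogeneous linear equation for $t>0$ and obeys \eqref{sob}. Hence $\Phi_0(\zeta):=x^\zeta_0-\zeta$ lies in $\E^s$.

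Conversely, let $x$ be amenable on $(-\infty,0]$, and continue it by the linear equation, so that $\D x=\F(x)$. The equation shows that $e^{\nu t}x\in W^{1,2}(-\infty,0)$. Then $x-\D^{-1}\F(x)$ is a complete solution of the linear equation which is $O(e^{-\nu t})$ in the past. So it equals some $y^\zeta$, and $x=x^\zeta$.

Thus $\mathfrak A(0)$ is the graph of $\Phi_0$, and each of its points lies on exactly one amenable solution. This uniqueness also shows that a complete solution staying in the sets $\mathfrak A(t)$ is amenable. Finally, $\mathfrak A(0)$ can only grow with $\nu$, while it is always a graph over the whole of $\E^u$. Hence it does not depend on $\nu\in[\nu_1,\nu_2]$.

\emph{Lipschitz bounds.} For $h\in\E^u$ the defect of $x^\zeta+y^h$ has norm at most $(\Lambda+1)\|\mathbf1_{t<0}y^h\|_\nu\le C\|h\|_\E$. By Lemma~\ref{shadow},
\[
\|x^{\zeta+h}-x^\zeta-y^h\|_{W_\nu}\le C\|h\|_\E.
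\]
Together with \eqref{sob}, this shows that $\Phi_0$ is Lipschitz. For $\nu=\nu_1$ it gives \eqref{back}, because $h$ is the projection of $x_0^{\zeta+h}-x_0^\zeta$ onto $\E^u$.

\emph{Differentiability.} By \eqref{apriori} and the method of continuity, the operators $\D-\F'(x^\zeta)\colon W_\nu\to L_{2,\nu}$ have uniformly bounded inverses. So there is a unique $v^{\zeta,h}\in y^h+W_\nu$ with $\D v^{\zeta,h}=\F'(x^\zeta)v^{\zeta,h}$, and it is linear in $h$. The defect of $x^\zeta+v^{\zeta,h}$ is
\[
\F(x^\zeta)+\F'(x^\zeta)v^{\zeta,h}-\F(x^\zeta+v^{\zeta,h}).
\]
After division by $\|h\|_\E$ it tends to zero pointwise as $h\to0$. It is then dominated by the function $C\mathbf1_{t<0}\sum_e(|v^{\zeta,e}(t)|+\|v^{\zeta,e}_t\|_{L_2})$ from $L_{2,\nu}$, where $e$ runs over a basis of $\E^u$. Lemma~\ref{shadow} therefore gives $x^{\zeta+h}-x^\zeta-v^{\zeta,h}=o(\|h\|_\E)$ in $W_\nu$, that is, $\Phi_0'(\zeta)h=v_0^{\zeta,h}-h$. Moreover,
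\[
(\D-\F'(x^{\zeta'}))(v^{\zeta',h}-v^{\zeta,h})=(\F'(x^{\zeta'})-\F'(x^\zeta))v^{\zeta,h}.
\]
The right-hand side tends to zero in $L_{2,\nu}$ as $\zeta'\to\zeta$, again by dominated convergence. So $\Phi_0'$ is continuous.

\emph{Tracking.} Now use $\F$ with $t_0=+\infty$, and take $\nu=\nu_2$. Let $x$ start at time $0$, and let $\tilde x$ be any amenable complete solution. Fix a smooth $\eta\colon\R\to[0,1]$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, and put $y=(1-\eta)\tilde x+\eta x$. The defect of $y$ vanishes outside $[0,2]$. By Gronwall's inequality, on $[0,2]$ both the defect and $\|x_t-y_t\|_\E$ are bounded by $C\|x_0-\tilde x_0\|_\E$. Lemma~\ref{shadow} gives a complete solution $x^*$ with $\|x^*-y\|_{W_{\nu_2}}\le C\|x_0-\tilde x_0\|_\E$, and $x^*$ is amenable. Take for $\tilde x_0$ a point of $\mathfrak A(0)$ nearest to $x_0$. Since $y_t=x_t$ for $t\ge2$, inequality \eqref{sob} gives \eqref{track}.\qed

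\section{Small solutions in the absence of separation}\label{secNo}

If (SEP) fails, then $B$ has an invariant plane on which, in a suitable basis, it takes one of two forms.
\begin{enumerate}
\item[(I)] After identifying the plane with $\mathbb C$, we have $Bv=bv$ or $Bv=b\bar v$ with $b\neq0$. This covers a nonreal eigenvalue, a nonzero real eigenvalue with two independent eigenvectors, and two opposite nonzero real eigenvalues.
\item[(II)] We have $B=\left(\begin{smallmatrix}b&1\\0&b\end{smallmatrix}\right)$ with $b\in\R$.
\end{enumerate}
In Sections~\ref{steer}--\ref{jordan} we work on this plane. We find a connected family of solutions with uniformly bounded coefficients and arbitrarily large decay rates, and then move along it.

\subsection{Steering along families of solutions}\label{steer}

Let $\mathcal S$ be the set of pairs $(A,v)$ of smooth functions on $\R$ that satisfy \eqref{lin} and the nondegeneracy condition
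\begin{equation}\label{nondeg}
|v(t)|+|v(t-1)|>0\quad\text{for all }t.
\end{equation}
We give $\mathcal S$ the topology of locally uniform convergence of all derivatives. The \emph{residual} of an arbitrary pair is $\varrho=\dot v-Av-Bv(\cdot-1)$. If $v\ne0$ on the support of $\varrho$, the residual is removed by the replacement
\begin{equation}\label{absorb}
A\longmapsto A+\varrho\,v^\top/|v|^2.
\end{equation}

\begin{lemma}\label{switch}
Let $(A,v)\in\mathcal S$ and let $m\ge1$ be an integer. There is a neighborhood $\mathcal U$ of $(A,v)$ with the following property. For any $(A_0,v_0),(A_1,v_1)\in\mathcal U$, some pair in $\mathcal S$ equals $(A_0,v_0)$ for $t\le0$, equals $(A_1,v_1)$ for $t\ge4$, and lies within distance $1$ of $(A,v)$ in $C^m[0,5]$.
\end{lemma}
\begin{proof}
With $\eta$ as in the proof of tracking, put $\hat A=(1-\eta)A_0+\eta A_1$ and $\hat v=(1-\eta)v_0+\eta v_1$. The residual $\hat\varrho$ of this pair vanishes outside $[0,2]$. It tends to zero with all derivatives as $\mathcal U$ shrinks, and so does, on compact intervals, the solution $y$ of $\dot y=\hat Ay-\hat\varrho$ that vanishes for $t\le0$.

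Let $Z$ be the zero set of $v$. By \eqref{nondeg}, the closed sets $Z$ and $Z-1$ are disjoint. Choose $t_1\in\{2,3\}\setminus Z$. Choose $\beta\in C_c^\infty(-1,t_1)$ that equals $1$ near $Z\cap[0,t_1]$ and whose support misses $Z-1$. The pair $(\hat A,\hat v+\beta y)$ has the residual
\[
(1-\beta)\hat\varrho+\dot\beta y-B(\beta y)(\cdot-1).
\]
This residual is supported in a fixed compact subset of $[0,4]\setminus Z$, and it tends to zero with all derivatives as $\mathcal U$ shrinks. On that subset $\hat v+\beta y$ stays away from zero, so \eqref{absorb} removes the residual at a small cost. Condition \eqref{nondeg} holds on $[0,5]$ by closeness to $v$. Elsewhere it is inherited from the two given pairs.
\end{proof}

\begin{lemma}\label{adiab}
Let $Y$ be a compact metric space, let $(s,y)\mapsto(A^{s,y},v^{s,y})$ be a continuous map from $[0,\infty)\times Y$ to $\mathcal S$, and let $\lambda(s)\to-\infty$ as $s\to\infty$. Suppose that
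\begin{enumerate}
\item[(a)] for each $(s,y)$ there is $y'\in Y$ with $A^{s,y}(\cdot+5)=A^{s,y'}$ and $v^{s,y}(\cdot+5)=e^{5\lambda(s)}v^{s,y'}$;
\item[(b)] for each $m$, the functions $A^{s,y}$ are bounded in $C^m[0,5]$ uniformly in $(s,y)$;
\item[(c)] some $v^{0,y_0}$ has no zeros on $[-1,0]$.
\end{enumerate}
Then there is $(A,v)\in\mathcal S$ such that $A$ is bounded with all derivatives and $v$ is bounded and small.
\end{lemma}
\begin{proof}
After dividing $v^{s,y}$ by a positive continuous function of $s$, we may assume that $|v^{s,y}|\le1$ on $[0,5]$. For each $m\ge1$, cover the compact image of $[0,m]\times Y$ by the neighborhoods that Lemma~\ref{switch} gives for its points and this $m$. By the Lebesgue number lemma, we can choose $0=s_0<s_1<\cdots$, including all positive integers, with the following property. If $s_k,s_{k+1}\in[m-1,m]$, then for every $y$ the pairs with parameters $(s_k,y)$ and $(s_{k+1},y)$ lie in one of these neighborhoods.

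Given $y_k$, let $(\tilde A^k,\tilde v^k)$ be the pair from Lemma~\ref{switch} that joins the parameters $(s_k,y_k)$ to $(s_{k+1},y_k)$. Let $y_{k+1}$ be the point given by (a) for $(s_{k+1},y_k)$. On $[5k-1,5k+5]$ put
\[
A(t)=\tilde A^k(t-5k),\qquad v(t)=\exp\Big(5\sum_{i=1}^k\lambda(s_i)\Big)\tilde v^k(t-5k).
\]
These definitions agree on overlaps and give a nondegenerate solution for $t\ge0$. All derivatives of $A$ are bounded, by (b) and because $m\to\infty$ with $k$. The solution is small, since $|\tilde v^k|\le2$ on $[0,5]$ and $\lambda(s_i)\to-\infty$.

By (c), we can continue $v$ smoothly to the left of $-1$ so that it has no zeros there and is constant for $t\le-2$. Continue $A$ smoothly so that it vanishes for $t\le-2$. The residual is supported in $(-\infty,0]$, and \eqref{absorb} removes it. The resulting coefficient is constant for $t\le-3$.
\end{proof}

\subsection{Eigenvalues of equal modulus}\label{equal}

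We verify the hypotheses of Lemma~\ref{adiab} in case (I). Let $J$ denote complex conjugation, so that $B=bJ^j$ with $j\in\{1,2\}$. The solutions will be chains of wave packets rotating in alternating directions. For a large $\nu_0$ and $\nu=\nu_0+s$ put
\[
\Omega=\sqrt{|b|^2e^{2\nu}-\nu^2},\quad p=-\nu+i\Omega,\quad\epsilon=\frac1\Omega,\quad h=\frac{1+\epsilon}j,\quad\mu=\frac{-2i}{1-p\epsilon}.
\]
Then $|p|=|be^{-p}|$, and as $\nu\to\infty$ we have $p\epsilon\to i$ and $\mu\to1-i$. We may assume that $\epsilon<1/32$ and $\re\mu\ge1/2$. Fix a smooth $\theta\colon\R\to[0,1]$ equal to $1$ on $[-1/16,1/16]$ and supported in $[-1/8,1/8]$. Define
\[
\sigma(t)=\theta(t)\mu t+(1-\theta(t))\operatorname{sign}t,\qquad
\varrho(t)=\dot\sigma(t)+p\big(\sigma(t)-\sigma(t+\epsilon)\big).
\]
Both functions are bounded in each $C^m$ uniformly in $\nu$, and $\varrho$ is supported in $(-1/4,1/4)$. For $|t|\le1/32$ we have $\varrho=-2i$. For $|t|\ge1/32$ the function $\re\sigma$ is uniformly separated from zero. Hence $\gamma=\re\varrho/\re\sigma$, with $\gamma(0)=0$, is also bounded in each $C^m$. Put
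\[
a=\tfrac12(\varrho-\gamma\sigma+\gamma),\qquad c=\tfrac12(\varrho-\gamma\sigma-\gamma).
\]
These functions are supported in $(-1/4,1/4)$ and satisfy
\begin{equation}\label{ac}
a(1+\sigma)+c(1-\sigma)=\varrho,\qquad a(1-\bar\sigma)+c(1+\bar\sigma)=-\bar\varrho.
\end{equation}

Given $\zeta_0,\ldots,\zeta_{j-1}$ on the unit circle $\mathbb T$, define $\zeta_l\in\mathbb T$ for all $l\in\mathbb Z$ by $p\zeta_l=(J^lb)e^{-p}\zeta_{l-j}$. Put $\psi(t)=\sigma(t)-\sigma(t-h)$ and
\[
v(t)=\sum_{l\in\mathbb Z}J^l\big[\zeta_le^{pt}\psi(t-lh)\big].
\]
Since $jh=1+\epsilon$, the recursion gives $Bv(t-1)=\sum_lJ^l[p\zeta_le^{pt}\psi(t-lh+\epsilon)]$. On the interval $|t-lh|\le h/2$, with $\sigma,\varrho,a,c$ evaluated at $t-lh$, we therefore have
\begin{align*}
w:=J^lv&=\zeta_le^{pt}(1+\sigma)+\overline{\zeta_{l-1}e^{pt}(1-\sigma)},\\
J^l\big(\dot v-Bv(\cdot-1)\big)&=\zeta_le^{pt}\varrho-\overline{\zeta_{l-1}e^{pt}\varrho}.
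\end{align*}
By \eqref{ac}, the second line equals $aw+c\,\zeta_l\bar\zeta_{l-1}\bar w$. Thus $v$ solves \eqref{lin} with the real-linear coefficient
\[
A(t)=J^l\big(a+c\,\zeta_l\bar\zeta_{l-1}J\big)J^l\quad\text{for }|t-lh|\le h/2.
\]
It vanishes near the endpoints of these intervals, so it is smooth and satisfies (b). Since $|1+\sigma|^2-|1-\sigma|^2=4\re\sigma$, the zeros of $v$ lie in $h\mathbb Z$. As $1\notin h\mathbb Z$, condition \eqref{nondeg} holds.

For $y=(\vartheta,\zeta_0,\ldots,\zeta_{j-1})\in Y=[0,2]\times\mathbb T^j$ take the pair $\big(A(\cdot+\vartheta h),e^{\nu\vartheta h}v(\cdot+\vartheta h)\big)$. A shift by $2h$ multiplies $v$ by $e^{-2\nu h}$ and replaces $\zeta_l$ with $e^{2i\Omega h}\zeta_{l+2}$, which obeys the same recursion. So (a) holds with $\lambda(s)=-\nu$. For $j=1$ the solution has no zeros in $(0,1+\epsilon)$. The same is true for $j=2$ if $\zeta_0,\zeta_1$ are chosen with $v(h)\ne0$. Taking $\vartheta h=1+\epsilon/2$ gives (c).

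\subsection{Jordan blocks}\label{jordan}

In case (II) we use the constant matrices $A_c=\left(\begin{smallmatrix}0&0\\c^2&0\end{smallmatrix}\right)$. Put $H(p)=e^{p/2}(p-be^{-p})$. Substitution shows that
\[
V_p(t)=e^{pt}\big(1,\,e^{p/2}H(p)\big)^\top
\]
solves \eqref{lin} with $A=A_c$ whenever $H(p)=\pm c$. If $b=0$, Lemma~\ref{adiab} applies with a one-point space $Y$, the solutions $V_{-s}$, the values $c=se^{-s/2}$ and $\lambda(s)=-s$.

Let $b\ne0$. Enumerate the roots $p_k$ of $pe^p=b$ in the upper half-plane by increasing imaginary part. The standard asymptotics of these roots give $\re p_k=\ln|b/p_k|$, $\arg p_k\to\pi/2$ and $|p_{k+1}|-|p_k|\to2\pi$. Hence for large $k$
\begin{equation}\label{gaps}
0<\re(p_k-p_{k+1})=O(1/k).
\end{equation}
Put $Q_k=p_ke^{p_k/2}$. Since $Q_k^2=bp_k$, the number $|\re Q_k^{-1}|$ is of exact order $k^{-1/2}$. Also
\[
H(p_k+z/Q_k)=e^{z/(2Q_k)}\big(z/p_k+Q_k(1-e^{-z/Q_k})\big)\to z
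\]
locally uniformly in $z\in\mathbb C$. For large $k$ we can thus invert $H$ near $p_k$ over the interval $[-1,1]$. This gives two continuous branches $p_k^\pm(c)=p_k+O(k^{-1/2})$, $0\le c\le1$, of solutions to $H(p)^2=c^2$. We label them so that
\[
p_k^\pm(0)=p_k,\qquad\pm\re\big(p_k^\pm(1)-p_k\big)\ge c_0k^{-1/2}
\]
with $c_0>0$. Let $i\in\{1,2\}$. By \eqref{gaps}, the function $\re(p_k^-(c)-p_{k+i}^+(c))$ is positive at $c=0$ and negative at $c=1$. So it vanishes at some $c_{k,i}\in(0,1)$.

Start on the branch $p_k^-$ at $c=c_{k,1}$, with $k$ large, and make four moves:
\begin{enumerate}
\item vary $c$ to $c_{k,2}$;
\item pass to the branch $p_{k+2}^+$;
\item vary $c$ to $c_{k+1,1}$;
\item pass to the branch $p_{k+1}^-$.
\end{enumerate}
Then repeat with $k+1$, and so on. Each move takes a unit interval of $s$, and $c$ stays in $(0,1)$. Let $y=(\zeta_-,\zeta_+)\in Y=\mathbb T^2$. While $c$ varies on a branch $p^\pm$, take $v^{s,y}=\re(\zeta_\pm V_{p^\pm})$. During a passage take
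\[
v^{s,y}=\re\big(\alpha\zeta_-V_{p^-}+(1-\alpha)\zeta_+V_{p^+}\big),
\]
with $\alpha$ running through $[0,1]$ in the appropriate direction. The exponents present at each $s$ have a common real part $\lambda(s)$, which tends to $-\infty$. So (a) and (b) hold.

To check \eqref{nondeg}, put $\mu=e^{-p/2}H(p)/c$ for a solution $p$ of $H(p)^2=c^2$. Then
\[
p=b\mu^2+c\mu,\qquad\big(V_p(0),V_p(-1)\big)=(1,\,c\mu^{-1},\,\mu^2,\,c\mu).
\]
The numbers $p^\pm,\overline{p^\pm}$ are distinct, and hence so are the corresponding values of $\mu$. By the Vandermonde determinant, the four vectors $(V_p(0),V_p(-1))$ are linearly independent. A time shift only multiplies the coefficients of the $V_p$ by nonzero numbers, so \eqref{nondeg} follows. Finally, $\mu$ is not real, so $\re(\zeta V_p)$ has no zeros. This gives (c).

\subsection{Proofs of Theorem~\ref{thNo} and Corollary~\ref{crit}}

\begin{proof}[Proof of Theorem~\ref{thNo}]
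1) Lemma~\ref{adiab} and Sections~\ref{equal}--\ref{jordan} give $A$ and $v$ on the invariant plane. Extend $A$ by zero on a complement, and scale $v$ so that $|v|\le1$. Put
\[
f(t,x)=\chi(|x|^2)A(t)x-\big(1-\chi(|x|^2)\big)(|B|+1)x.
\]
This map differs from $-(|B|+1)x$ by a bounded term, so \eqref{main} is dissipative by Halanay's inequality. Both $0$ and $v$ are solutions.

2) Write $B$ in block triangular form, with the first block acting on $\mathbb C$ as multiplication by $b\ne0$. Choose $a_1,a_2\in\mathbb C$ with
\[
be^{-a_1}<-1/e,\qquad be^{-a_2}>0,\qquad\re a_2=0.
\]
Let $A_i$ act as multiplication by $a_i$ on the first block and as zero on the complement. For the equation $\dot v=A_iv+Bv(t-1)$, the first block contributes the characteristic roots $a_i+q$ and $\overline{a_i+q}$, where $qe^q=be^{-a_i}$. The nonreal solutions $q$ come in conjugate pairs. There is no real solution for $i=1$. For $i=2$ there is exactly one, and it is simple and positive. So for any $\nu>0$ the number of these roots with $\re p>-\nu$, counted with multiplicity, is $0$ modulo $4$ for $i=1$ and $2$ modulo $4$ for $i=2$. The remaining roots do not depend on $i$. Hence the two total counts always differ.

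Take a smooth autonomous $f$, equal to $-(|B|+1)x$ for large $|x|$, such that \eqref{main} has two equilibria at which $Df=A_1$ and $Df=A_2$. Suppose that the conclusion of Theorem~\ref{thIM} holds for some $r$ greater than the norms of both. At each equilibrium the tangent space $\mathcal T$ of $\mathfrak A$ is invariant under the linearized semigroup. By \eqref{back}, all eigenvalues on $\mathcal T$ have $\re p\ge-\nu_1$. Linearizing \eqref{track}, we see that the semigroup induced on $\E/\mathcal T$ is $O(e^{-\nu_2t})$. So $\mathcal T$ is the sum of the generalized eigenspaces with $\re p>-\nu_2$. Both counts then equal $\dim\mathfrak A$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crit}]
Theorem~\ref{thIM} shows that 1) implies 2). If 1) fails, then item 1) of Theorem~\ref{thNo} contradicts both 3) and \eqref{back}. It remains to derive 3) from 1).

Let $v$ be a small solution, and extend $A$ by a constant to $t<0$. For $\delta>0$ take a smooth $\eta$ equal to $0$ for $t\le0$ and to $1$ for $t\ge\delta$. Then $\eta v\in W_\nu$ for all $\nu$, and the residual of $(A,\eta v)$ is bounded and supported in $[0,1+\delta]$. Condition \eqref{class} holds for large $\nu$. So \eqref{est} gives $\|\eta v\|_\nu\le Ce^{\nu(1+\delta)}$ for all large $\nu\in\mathcal N$, with $C$ independent of $\nu$. Hence $v=0$ for $t>1+\delta$, and $\delta$ is arbitrary.
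\end{proof}

\subsection{Time-dependent gains}

The matrix in the next statement satisfies (SEP). The construction uses Gaussian wave packets of the kind familiar from the theory of pseudospectra \cite{DSZ}.

\begin{proposition}\label{gain}
Let $B=\operatorname{diag}(1,0)$ and $\kappa_0>0$. There are a real matrix function $A$ and a real scalar function $\kappa$, smooth and bounded with all derivatives, such that $|\kappa-1|\le\kappa_0$ and the equation
\[
\dot v(t)=A(t)v(t)+\kappa(t)Bv(t-1)
\]
has a bounded complete small solution with $v_t\neq0$ for all $t$.
\end{proposition}
\begin{proof}
Lemmas~\ref{switch} and~\ref{adiab} remain valid, with the same proofs, when $\kappa-1$ is treated as an additional entry of the coefficient. It is interpolated and cut off like $A$, and \eqref{absorb} never changes it. So the bound $|\kappa-1|\le\kappa_0$ is preserved, and it suffices to build a suitable family.

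Let $Q$ be the analytic function near $0$ with $Q(0)=i$ and $Qe^{-Q}=ie^{-i}(1+t)$. Put $\Theta(t)=\int_0^tQ$. Since $Q'(0)=(i-1)/2$, we can choose $0<d<\min\{\kappa_0/3,1/6\}$ so that $\im Q\ge1/2$ and $\re\Theta\le-t^2/8$ on $[-3d,3d]$. For a large $s_*$ let $\epsilon=1/(s_*+s)$, and put $h=1+\epsilon$, $\mu=\epsilon/(ie^{-i})$ and $\Psi=e^{\Theta/\epsilon}$. On $[-2d,2d]$ the equation $\dot\Psi=a\Psi+\kappa\mu^{-1}\Psi(\cdot+\epsilon)$ takes the form
\[
Q=\epsilon a+\kappa\,\frac Q{1+t}\,(1+O(\epsilon)).
\]
Since $\im Q\ge1/2$, it determines real functions $a=O(1)$ and $\kappa=1+t+O(\epsilon)$, with these bounds valid in every $C^m$.

Multiply $\Psi$, $a$ and $\kappa-1$ by a fixed cutoff with values in $[0,1]$, equal to $1$ on $[-d,d]$ and supported in $(-2d,2d)$, and keep the notation. The error $\varrho=\dot\Psi-a\Psi-\kappa\mu^{-1}\Psi(\cdot+\epsilon)$ is supported in $d/2\le|t|\le3d$. For some $c>0$ it is $O(e^{-2c/\epsilon})$ in every $C^m$. Extend $a$ and $\kappa$ from $[-h/2,h/2]$ with period $h$.

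Let $\zeta\in\mathbb T$. On $I_l=\{|t-lh|\le h/2\}$ define the first component of $v=(v^1,v^2)^\top$ and the coefficient $a_{21}$ by
\[
v^1=\re\big(\zeta\mu^l\Psi(t-lh)\big),\qquad
a_{21}=-(1-\epsilon)\,\epsilon^le^{-c/\epsilon}\,v^1\Big/\int_{I_l}(v^1)^2.
\]
Since $\Psi(\epsilon t)\to e^{it}$ locally uniformly, the integral is at least a constant times $\epsilon^{2l+1}$. The equation $\dot v^2=a_{21}v^1$ has a positive solution that decreases on each $I_l$ from $\epsilon^le^{-c/\epsilon}$ to $\epsilon^{l+1}e^{-c/\epsilon}$. Put
\[
a_{11}=a,\qquad a_{22}=0,\qquad a_{12}=\re\big(\zeta\mu^l\varrho(t-lh)\big)/v^2\ \text{ on }I_l.
\]
Then $v$ is a solution without zeros. Every derivative of $a_{12}$ and $a_{21}$ is bounded by a power of $1/\epsilon$ times $e^{-c/\epsilon}$, so (b) holds. A shift by $h$ multiplies $v$ by $\epsilon$ and rotates $\zeta$. For $(\vartheta,\zeta)\in Y=[0,1]\times\mathbb T$, shift time by $\vartheta h$ and multiply $v$ by $\epsilon^{-\vartheta}$. This family satisfies (a) with $\lambda=h^{-1}\ln\epsilon$.
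\end{proof}

\section{Applications to delayed feedback control}\label{secApp}

Theorem~\ref{thIM} applies in any ball. To describe all solutions, it is enough to check dissipativity.

\begin{corollary}\label{pyr}
Let $g\in C^2(\R^n;\R^n)$ satisfy $(g(x),x)\le C_1-\alpha|x|^2$ with $\alpha>0$. Let $B$ be symmetric and nonnegative definite, with simple nonzero eigenvalues. Then for every $\tau>0$ the equation
\[
\dot x(t)=g(x(t))+B\big(x(t-\tau)-x(t)\big)
\]
is dissipative. Its global attractor lies on a finite-dimensional $C^1$ inertial manifold of the truncated equation, and every solution is exponentially tracked from this manifold.
\end{corollary}
\begin{proof}
For $\delta>0$ put $V(t)=|x(t)|^2+\int_{t-\tau}^te^{\delta(s-t+\tau)}(Bx(s),x(s))\,ds$. The inequality $2(By,x)\le(Bx,x)+(By,y)$ gives
\[
\dot V+\delta V\le2C_1-\big(2\alpha-\delta-(e^{\delta\tau}-1)|B|\big)|x|^2.
\]
For small $\delta$ the right-hand side is at most $2C_1$, which proves dissipativity. Now apply Theorem~\ref{thIM} with $f(x)=g(x)-Bx$.
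\end{proof}

The Lorenz system satisfies the assumption on $g$ after the usual shift of its third coordinate. So Corollary~\ref{pyr} applies to it under Pyragas control in any one coordinate, for every positive gain and every delay. For $n=1$ assumption (SEP) always holds. Theorem~\ref{thIM} therefore also covers all parameters of the Suarez--Schopf oscillator, whose two-dimensional inertial manifolds were studied in \cite{AR}, although it does not give dimension two.

\section{Discussion}\label{secDis}

The frequency inequality uses only the size of the coefficient $A$. Theorem~\ref{thEst} uses two further facts: $A$ is real, and it varies slowly compared with the resonant frequencies. Under (SEP) these facts remove every restriction on its size, and Theorem~\ref{thNo} shows that they do so for no other matrix.

The price is the dimension. It grows like $e^{\nu_1\tau}$, and our proof takes $\nu_1\tau$ exponentially large in $\Lambda\tau$. We make no claim about the optimal dimension, and frequency inequalities remain the natural tool for low-dimensional reductions.

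For autonomous equations we proved the necessity of (SEP) only partly. The cases in which it fails solely because of Jordan blocks or opposite real eigenvalues are not decided here. Our theorems do not cover nonlinear delayed terms either, and Proposition~\ref{gain} shows that a sign condition on their derivative cannot by itself yield \eqref{est}. Finally, the method sends $\nu$ to infinity. It therefore does not extend directly to neutral equations whose semigroup has a finite essential growth bound.

\end{document}
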